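# THREE RANDOM MEASUREMENTS OF THE SOLUTION GIVE A NEARLY OPTIMAL TIKHONOV PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal Tikhonov parameter cannot in general be recognized from the matrix and the right-hand side alone. This paper determines how many extra linear measurements of the unknown solution are needed. With three Gaussian measurements drawn independently of the data, a simple rule has an error of at most a constant times the sum of the optimal Tikhonov error and the error in those measurements. This holds with any prescribed probability less than one. The constant depends only on that probability, and not on the matrix, the solution or the noise vector. No method has such a guarantee with two measurements designed without the data. If the design may use the data, and the benchmark is the smallest sum of the regularization and perturbation errors, then two measurements suffice and one does not. In Hilbert space, three Gaussian measurements with vanishing errors give convergence in probability, without the noise level, for every injective weakly closed operator, linear or not. Two Gaussian measurements fail for every injective ill-posed linear operator.

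**Key words.** discrete ill-posed problems, Tikhonov regularization, parameter choice, Bakushinskii veto, random measurements.

**AMS subject classifications.** 65F22, 65J20, 60G15.

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$ have rank $n$ and singular value decomposition $A=\sum_{i=1}^n\sigma_iu_iv_i^T$. We wish to estimate a vector $x^\dagger$ from a perturbed version $b$ of $Ax^\dagger$. The noise $b-Ax^\dagger$ is an arbitrary fixed vector of unknown size. With $\gamma_i=u_i^Tb/\sigma_i$, the Tikhonov solutions and the truncated SVD (TSVD) solutions are

$$x_\lambda=A^\#_\lambda b=\sum_{i=1}^nf_i(\lambda)\gamma_iv_i,\qquad f_i(\lambda)=\frac{\sigma_i^2}{\sigma_i^2+\lambda^2},\qquad x^{(k)}=\sum_{i=1}^k\gamma_iv_i, \tag{1.1}$$

where $0\le\lambda\le\infty$ and $0\le k\le n$. Parameter choice methods are usually judged against the optimal error $\omega=\min_\lambda\|x_\lambda-x^\dagger\|$, whose definition involves all $n$ entries of $x^\dagger$.

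I show that three numbers can take the place of these $n$ entries. Suppose that $d$ Gaussian linear functionals of $x^\dagger$, drawn independently of $b$, are measured with total error at most $\eta$. Let $x_{\hat\lambda}$ be the Tikhonov solution that fits them best. For $d\ge3$, Theorem 5.4 gives

$$P\big(\|x_{\hat\lambda}-x^\dagger\|>t(\omega+2\eta)\big)\le(C/t)^{d-2}\qquad(t>0). \tag{1.2}$$

Here and below, $C$ denotes an absolute constant that may change from line to line.

Theorem 6.3 shows that no method improves the exponent $d-2$ for Gaussian functionals. It also shows that two functionals designed without $b$, whatever their distribution, give no bound that is uniform in $A$. Theorem 7.2 constructs two functionals from $b$ that do suffice for two other standard benchmarks. Theorem 8.1 finds the threshold three again for convergence in Hilbert space with Gaussian functionals.

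## 2. Motivation.

The flattest slope method of Wu [20] picks $\lambda$ on a flat portion of the curve $(\ln(1/\lambda),\|x_\lambda\|)$. Wu observes that the curve may have several flat portions, and that further information is then required to decide among them.

Some such information is unavoidable. By Bakushinskii's theorem [1], known as the veto, no rule based only on the operator and the data converges for all noise on an ill-posed problem. Convergence theories without the noise level therefore restrict the noise or use repeated data. Kindermann and Raik [14] analyze the slope of $\|x_\lambda\|^2$ under a Muckenhoupt condition on the noise. Random noise is treated in [3, 13], and a growing number of samples of $b$ in [9].

We keep the noise arbitrary and ask how little further information will do. Two definitions make the question precise.

DEFINITION 2.1. *The three benchmark errors are*

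$$\omega=\min_\lambda\|x_\lambda-x^\dagger\|,\qquad \omega_T=\min_k\|x^{(k)}-x^\dagger\|,$$

$$\Omega=\min_\lambda\big\{\|A^\#_\lambda Ax^\dagger-x^\dagger\|+\|A^\#_\lambda(b-Ax^\dagger)\|\big\}.$$

The last is the smallest sum of the regularization error and the perturbation error. We have

$$\omega\le\Omega,\qquad\omega_T\le2\Omega. \tag{2.1}$$

The first bound is the triangle inequality. For the second, let $k$ be the number of singular values with $\sigma_i\ge\lambda$. Then $f_i\ge1/2$ for $i\le k$ and $1-f_i\ge1/2$ for $i>k$, and the bound follows by comparing coordinates in the basis $v_i$.

DEFINITION 2.2. *A set of $d$ checks is a random matrix $G\in\mathbb R^{d\times n}$ together with a vector $c$ such that $|c-Gx^\dagger|\le\eta$. The checks are* oblivious *if the law of $G$ depends only on $A$, and* tailored *if it may also depend on $b$. They are* Gaussian *if the entries of $G$ are independent $N(0,1/d)$ variables. A* method *is any measurable, possibly randomized, map from $(A,b,G,c)$ to a vector $\hat x$.*

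Here $|\cdot|$ is the Euclidean norm of $\mathbb R^d$. The error in $c$ may depend on $G$, and the method is not told $\eta$. The vectors $b$ and $x^\dagger$ are fixed before $G$ is drawn.

The closest earlier work is that of Ward [19], who uses random checks to select a parameter in compressed sensing. The rule of §4 is hers. Her guarantee takes on the order of $\log p$ checks for $p$ candidates.

Indyk and Naor [11] show that random projections approximately preserve nearest points in sets of bounded doubling dimension. Barański, Gutman and Śpiewak [2] prove pointwise regularity of the inverse of almost every projection whose rank exceeds the Assouad dimension of the set. The geometry of the Tikhonov path used below belongs to the theory of ordered smoothers [15]; see in particular [4, Lemma 5.2]. Combining [4] with [11] would show that some fixed number of checks is enough for a fixed confidence level. The contributions here are the exact number, the exact tail exponent, the lower bounds for arbitrary designs, the tailored design, and the convergence theorem.

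## 3. Two examples.

*Example 1.* Let $A=\mathrm{diag}(1,10^{-6},10^{-12})$ and $b=(1,10^{-6},10^{-12})^T$. The curve has flat portions at heights near $1$, $\sqrt2$ and $\sqrt3$. If $x^\dagger=(1,0,0)^T$, then $\lambda=10^{-3}$ gives an error below $1.5\cdot10^{-6}$. If $x^\dagger=(1,1,0)^T$, then $\lambda=10^{-9}$ does the same. Any estimate computed from $A$ and $b$ alone has an error of at least $1/2$ in one of the two cases.

A good estimate of the noise level need not help. If we append a zero row to $A$ and the entry $10^{-3}$ to $b$, the two noise norms have a relative difference below $10^{-6}$.

*Example 2.* Take $n$ widely separated singular values and $\gamma_i=1$ for all $i$. There is a flat portion near each $x^{(k)}$. For Gaussian checks, the points $Gx^{(k)}$ form a random walk in $\mathbb R^d$. If $x^\dagger$ is near $x^{(K)}$, the checks give a blurred position of the walk at time $K$.

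For $d\le2$ the walk keeps returning near this position, so the position says little about $K$. For $d\ge3$ the walk escapes. The analysis below shows that this example is the worst case, with $\|x_\lambda\|^2$ in the role of time.

## 4. The check method.

**4.1. The method.**

1. After $b$ has been recorded, draw a Gaussian $G$ with $d\ge3$ rows and measure $c\approx Gx^\dagger$.
2. Choose $\hat\lambda\in[0,\infty]$ to minimize $|Gx_\lambda-c|$.

**4.2. Practical considerations.** The method has no tuning constant. Once the vectors $Gv_i$ are known, each value of $\lambda$ costs $O(dn)$ operations. The checks are additional measurements, and whether they can be made depends on the application. They do not remove the ill-posedness, since the singular values of $A$ with $d$ rows appended interlace with those of $A$ with a shift of at most $d$ places.

The analysis in §5 uses only one property of the path: its increments have nonnegative inner products. Theorem 5.4 therefore holds, with the corresponding optimal error, for:

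- any finite grid of $\lambda$ values;
- the TSVD solutions;
- any finite run of Landweber's iteration with step at most $\sigma_1^{-2}$;
- conjugate gradients on the normal equations, by [10, §5].

It also holds for the path $Ax_\lambda$. Thus three Gaussian functionals of the exact right-hand side $Ax^\dagger$ suffice for the predictive error $\|A(x_\lambda-x^\dagger)\|$.

## 5. An analysis of the check method.

Let $W(z)=g^Tz$ with $g$ standard normal. Then $Gz=d^{-1/2}(W_1(z),\dots,W_d(z))$ for independent copies $W_j$ of $W$. Call a nonempty set $T$ an *$r$-cell* if

$$\operatorname{diam}T\le r\qquad\text{and}\qquad E\sup_{z\in T}W(z)\le r.$$

We use three standard facts; see [18, Chapters 5, 7 and 9].

- *Sudakov–Fernique inequality.* If the increments of one centered Gaussian process have variances no larger than those of another, then its expected supremum is no larger.
- *Concentration.* The supremum $M$ of a centered Gaussian process with variances at most $v$ satisfies $P(M>EM+s)\le e^{-s^2/(2v)}$.
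- *Matrix deviation inequality.* For every bounded set $V$,

$$E\sup_{v\in V}\big||Gv|-\|v\|\big|\le Cd^{-1/2}\,E\sup_{v\in V}|W(v)|. \tag{5.1}$$

LEMMA 5.1. *Let $p=x_\mu$, $a\ge0$ and $r>0$. The points $x_\lambda$ with $\lambda\le\mu$ and $a\le\|x_\lambda-p\|^2\le a+r^2$ form an $r$-cell, if there are any. The same is true for $\lambda\ge\mu$.*

*Proof.* Each $f_i$ is monotone. Hence $\langle z-p,z'-z\rangle\ge0$ whenever $z$ lies between $p$ and $z'$ on the path. With $\tau(z)=\|z-p\|^2$, this says that

$$\|z'-z\|^2\le\tau(z')-\tau(z).$$

The diameter is therefore at most $r$. Now compare $W(z)$ with a Brownian motion at time $\tau(z)$. The Sudakov–Fernique inequality gives $E\sup W\le r\sqrt{2/\pi}$. □

LEMMA 5.2. *Let $T$ be an $r$-cell, $z_0\in T$, and $Q$ an orthogonal projection. For Gaussian $G$, put $M=\sup_{z\in T}|GQ(z-z_0)|$. Then $EM\le2r$. If $d\ge2$, then $(EM^d)^{1/d}\le3r$.*

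*Proof.* The variable $\sqrt d\,M$ is the supremum of $\sqrt d\,\langle GQ(z-z_0),a\rangle$ over $z\in T$ and unit vectors $a\in\mathbb R^d$. The increments of this process have variance

$$\|Q(z-z')\|^2+|a-a'|^2\langle Q(z-z_0),Q(z'-z_0)\rangle\le\|z-z'\|^2+r^2|a-a'|^2.$$

Compare it with $W(z)+r\langle\zeta,a\rangle$, where $\zeta$ is an independent standard normal vector. This gives $\sqrt d\,EM\le r+r\sqrt d$. For $d\ge2$, concentration yields

$$E(M-EM)_+^d\le\int_0^\infty d\,s^{d-1}e^{-ds^2/(2r^2)}\,\mathrm ds=r^d(2/d)^{d/2}\,\Gamma(d/2+1)\le r^d.$$

Minkowski's inequality completes the proof. □

The conditioning in the next proof is a standard device for hitting probabilities of Gaussian fields; see [5].

LEMMA 5.3. *Let $G$ be Gaussian with $d\ge2$, and let $\|p-x^\dagger\|\le r$. Let $T$ be an $r$-cell containing a point $z_0$ with $R=\|z_0-x^\dagger\|\ge4r$. Then*

$$P\Big(\inf_{z\in T}|G(z-x^\dagger)|\le|G(p-x^\dagger)|+3r\Big)\le(30r/R)^d.$$

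*Proof.* Put $u=(z_0-x^\dagger)/R$ and $\xi=Gu$, and let $Q$ project onto $u^\perp$. Let $M$ be as in Lemma 5.2, and put $M'=|GQ(p-x^\dagger)|$. The vector $\xi$ is independent of $(M,M')$. Since $Q(z_0-x^\dagger)=0$, for $z\in T$ we have

$$|G(z-x^\dagger)|\ge(R-r)|\xi|-M,\qquad|G(p-x^\dagger)|\le r|\xi|+M'.$$

The event in question thus implies $|\xi|\le2(M+M'+3r)/R$.

Lemma 5.2 applies to $T$ and to the $r$-cell $\{p,x^\dagger\}$. So the last bound has $L^d$ norm at most $18r/R$. Bounding the density of $\xi$ by its maximum gives

$$P(|\xi|\le s)\le\frac{(d/2)^{d/2}}{\Gamma(d/2+1)}\,s^d\le(\sqrt e\,s)^d.$$

Condition on $(M,M')$ and use $18\sqrt e<30$. □

THEOREM 5.4. *There is an absolute constant $C_0$ with the following property. For all $A$, $b$, $x^\dagger$ and $d\ge3$, the check method satisfies*

$$P\big(\|x_{\hat\lambda}-x^\dagger\|>t(\omega+2\eta)\big)\le(C_0/t)^{d-2},\qquad t>0. \tag{5.2}$$

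*If $d\ge4$, then also*

$$E\|x_{\hat\lambda}-x^\dagger\|\le\big(1+C/\sqrt d\,\big)(\omega+2\eta). \tag{5.3}$$

*Proof.* Let $p$ be an optimal Tikhonov solution. It suffices to prove both bounds with an arbitrary $r>\omega+2\eta$ in place of $\omega+2\eta$. The choice of $\hat\lambda$ gives

$$|G(x_{\hat\lambda}-x^\dagger)|\le|G(p-x^\dagger)|+2\eta. \tag{5.4}$$

Divide each side of the path into the pieces $kr^2\le\|z-p\|^2\le(k+1)r^2$, where $k=0,1,\dots$. These are $r$-cells by Lemma 5.1. For $k\ge25$, their distance from $x^\dagger$ is at least $(\sqrt k-1)r\ge\frac45\sqrt k\,r$. By (5.4) and Lemma 5.3, such a piece contains $x_{\hat\lambda}$ with probability at most $(38/\sqrt k)^d$.

Let $t\ge76$. If the error exceeds $tr$, then $x_{\hat\lambda}$ lies in a piece with $k>(t-1)^2-1\ge t^2/4+1$. This has probability at most

$$2\int_{t^2/4}^\infty\Big(\frac{38}{\sqrt s}\Big)^d\mathrm ds=\frac{4\cdot38^2}{d-2}\Big(\frac{76}t\Big)^{d-2}.$$

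This proves (5.2) for a suitable $C_0\ge76$, the case $t<76$ being trivial.

For (5.3), put $t_0=2C_0$, and let $V$ be the set of vectors $x_\lambda-x^\dagger$ of norm at most $t_0r$. Integrating the tail bound shows that errors larger than $t_0r$ contribute at most $2^{3-d}t_0r$ to the mean.

The set $x^\dagger+V$ lies in two $(t_0+1)r$-cells containing $p$. Lemma 5.2 with $d=1$ therefore gives $E\sup_V|W|\le Cr$. When $x_{\hat\lambda}-x^\dagger\in V$, (5.4) gives

$$\|x_{\hat\lambda}-x^\dagger\|\le|G(p-x^\dagger)|+2\eta+\sup_{v\in V}\big||Gv|-\|v\|\big|.$$

By (5.1), the right-hand side has mean at most $r+Cr/\sqrt d$. □

## 6. Lower bounds.

**6.1. A model problem.** Let $N=N(A)$ be the length of a longest sequence of singular values of $A$ in which each is at most half of the preceding one. When the singular values decay gradually, $N$ is of the order of the logarithm of the condition number.

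In this section, $(\sigma_i,u_i,v_i)$, $1\le i\le N$, are the singular triples of such a sequence, and $V$ is the span of these $v_i$. For $\gamma\in\mathbb R^N$, an index $K$ and a vector $h\in V$, put

$$y_k=\sum_{i\le k}\gamma_iv_i,\qquad b=Ay_N,\qquad x^\dagger=y_K+h. \tag{6.1}$$

At $\lambda=\sigma_K$ we have $1-f_i\le4^{i-K}$ for $i\le K$, and $f_i\le4^{K-i}$ for $i>K$. Hence

$$\Omega\le2(\beta+\|h\|),\qquad\text{where }\ \beta^2=\sum_i16^{-|i-K|}\gamma_i^2. \tag{6.2}$$

We shall choose $K$ and $h$ at random, and in one case $\gamma$ as well. A bound on the average probability of success then holds for at least one fixed problem.

**6.2. The bounds.** For points $s_1,\dots,s_N$, let $\nu$ be the least number of closed unit balls that cover them.

LEMMA 6.1. *Let $s_1,\dots,s_N\in\mathbb R^d$ with $d\le2$. Let $K$ be uniform on $\{1,\dots,N\}$, and let $\zeta$ be an independent standard normal vector. If $J(y)$ is a set of at most $L$ indices depending measurably on $y$, then*

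$$P\big(K\in J(s_K+\zeta)\big)\le CL\nu/N.$$

*Proof.* With $\phi$ the standard normal density, the probability equals

$$\frac1N\int\sum_{k\in J(y)}\phi(y-s_k)\,\mathrm dy\le\frac LN\int\max_k\phi(y-s_k)\,\mathrm dy\le\frac{L\nu}N\int\sup_{|s|\le1}\phi(y-s)\,\mathrm dy.\qquad\square$$

The next lemma adapts the last-visit argument of Dvoretzky and Erdős [8] to steps with different laws.

LEMMA 6.2. *Let $N\ge2$, and let $g_1,\dots,g_N\in\mathbb R^2$ satisfy $\sum|g_i|^2\le2N$. Put $s_k=\sum_{i\le k}\gamma_ig_i$, where the $\gamma_i$ are independent standard normal variables. Then $E\nu\le CN/\ln N$.*

*Proof.* Split the $i$th step into $\lfloor|g_i|^2\rfloor+1$ independent, identically distributed Gaussian steps. The resulting walk $S_1,\dots,S_M$ visits all the $s_k$. It has $N\le M\le3N$ steps, each with covariance at most $I$. Set $S_j=0$ for $j\le0$.

Let $B$ be the closed unit disc, and let $\mathcal A$ be the area of $\bigcup_{j=1}^M(S_j+B)$. Assigning each point to the last disc that contains it, we find

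$$E\mathcal A=\sum_{j=1}^M\int_Bq_j(y)\,\mathrm dy,\qquad q_j(y)=P\big(|S_l-S_j-y|>1\text{ for all }j<l\le M\big).$$

Let $\zeta$ be an independent standard normal vector, and fix $i$ with $-M<i\le M$. For $\max(i,1)\le j\le M$, consider the event that $S_j+B$ is the last disc containing $S_i+\zeta$. These events are disjoint. By independence of the increments, their probabilities are $\int_Bp_{ij}q_j$, where $p_{ij}$ is the density of $S_i+\zeta-S_j$.

This Gaussian vector has covariance between $I$ and $(1+j-i)I$. Thus $p_{ij}\ge1/(11(1+j-i))$ on $B$, and

$$\sum_{j=\max(i,1)}^M\frac1{1+j-i}\int_Bq_j\le11.$$

Summing over $i$ gives $(\ln M)\,E\mathcal A\le22M$.

Finally, take a maximal subset of the $s_k$ with mutual distances greater than one. The unit discs about its points cover all the $s_k$, and the discs of radius $1/2$ are disjoint. Hence $\nu\le4\mathcal A/\pi$. □

THEOREM 6.3. *Let $N=N(A)\ge2$ and $t\ge1$, and let the checks be exact ($\eta=0$).*

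*(a) For any two oblivious checks and any method, there are $b$ and $x^\dagger$ with*
$$P(\|\hat x-x^\dagger\|\le t\Omega)\le Ct^2/\ln N.$$

*(b) For any one tailored check and any method, there are $b$ and $x^\dagger$ with*
$$P(\|\hat x-x^\dagger\|\le t\Omega)\le Ct^2N^{-1/3}.$$

*(c) Let $d\ge3$ and $N\ge435t^2+d$. For $d$ Gaussian checks and any method, there are $b$ and $x^\dagger$ with*
$$P(\|\hat x-x^\dagger\|>t\Omega)\ge\kappa_d\,t^{2-d},$$
*where $\kappa_d>0$ depends only on $d$.*

*All three statements remain true with $\omega$ in place of $\Omega$.*

*Proof.* The last sentence follows from (2.1). Throughout, we condition on the internal randomness of the method.

(a) In (6.1), take $\gamma\sim N(0,I)$, $K$ uniform, and $h\sim N(0,I/N)$ on $V$, all independent. Let $\mathcal E$ be the event that $|\gamma_K|\ge1$, $\beta\le4$ and $\|h\|\le2$. Since $E\beta^2\le17/15$ and $E\|h\|^2=1$,

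$$P(\mathcal E)\ge(0.317-0.071)\cdot\tfrac34>\tfrac16.$$

On $\mathcal E$ we have $\Omega\le12$. So on $\mathcal E$, the inequality $\|\hat x-x^\dagger\|\le t\Omega$ implies

$$K\in J:=\{k:\ |\gamma_k|\ge1,\ \|\hat x-y_k\|\le14t\}. \tag{6.3}$$

If $k$ and $k'$ are the extreme elements of $J$, then $\#J-1\le\|y_{k'}-y_k\|^2\le(28t)^2$.

Because the checks are oblivious, we may condition on $G$ without changing the law of $(\gamma,K,h)$. In the basis $v_i$, the restriction of $G$ to $V$ is a $2\times N$ matrix. Replace it by a matrix with two orthogonal rows of length $\sqrt N$ whose span contains the original rows. The original check values are functions of the new ones.

The new columns satisfy $\sum|g_i|^2=2N$. The new check values are $s_K+\zeta$, with $s_k$ as in Lemma 6.2 and $\zeta$ standard normal. Given $\gamma$, the set $J$ is a function of $s_K+\zeta$. Lemmas 6.1 and 6.2 yield $P(K\in J)\le Ct^2/\ln N$. Dividing by $P(\mathcal E)$ bounds the average probability of success over the problems in $\mathcal E$.

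(b) Take $\gamma_i=1$ for all $i$. Then $b$ is fixed, and so is the law of $G$. Take $K$ uniform and $h=N^{-1}\sum_k\zeta_ky_k$, with independent standard normal $\zeta_k$. Since $E\|h\|^2\le1$, the event $\|h\|\le2$ has probability at least $3/4$. On this event, success again implies (6.3).

Condition on $G$ and put $s_k=Gy_k$. If $G$ vanishes on $V$, replace it by a functional that does not. We may then rescale so that $\sum s_k^2=N^2$, which makes $Gh$ standard normal. At most $N^{2/3}$ of the $s_k$ exceed $N^{2/3}$ in modulus, so $\nu\le3N^{2/3}$. Apply Lemma 6.1.

(c) Let $L=\lceil144t^2\rceil$. Take $\gamma_i=1$ for $i\le3L$ and $\gamma_i=0$ otherwise. Let $K$ be uniform on the union of
$$I_1=\{1,\dots,L\},\qquad I_2=\{2L+1,\dots,3L\}.$$
Let $h$ be independent and uniform in the unit ball of the span of $v_{3L+1},\dots,v_{3L+d}$.

By (6.2), $\Omega<5$, so success implies $\|\hat x-y_K\|\le6t$. Points $y_k$ from different groups are more than $12t$ apart. Every output therefore fails for all $K$ in at least one group.

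Below, $\kappa_d$ and $C_d$ denote positive constants depending only on $d$. With probability $\kappa_d$, the restriction of $G$ to the above span has all its singular values in $[1,2]$. This event is independent of the walk $s_k=Gy_k$. On it, the density of $Gh$ given $G$ is at least $\kappa_d$ on the unit ball $B$. Put $\Sigma_j=\bigcup_{k\in I_j}(s_k+B)$. Integrating over the check values in $\Sigma_1\cap\Sigma_2$, we obtain

$$P(\text{failure})\ge\kappa_dL^{-1}\,E\operatorname{vol}(\Sigma_1\cap\Sigma_2). \tag{6.4}$$

The sets $\Sigma_1-s_L$ and $\Sigma_2-s_{2L+1}$ are independent copies of $\Sigma=\bigcup_{k=0}^{L-1}(s_k+B)$, where $s_0=0$. The shift $s_{2L+1}-s_L$ is independent of them, and its density is at least $\kappa_dL^{-d/2}$ on $6\sqrt L\,B$. Hence

$$E\operatorname{vol}(\Sigma_1\cap\Sigma_2)\ge\kappa_dL^{-d/2}\big(E\operatorname{vol}(\Sigma\cap3\sqrt L\,B)\big)^2.$$

Let $f=\sum_{k=0}^{L-1}\mathbf 1_{s_k+B}$. Since $E|s_k|^2\le L$, we have $E\int_{3\sqrt LB}f\ge\kappa_dL$. Since $d\ge3$,

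$$E\int f^2\le C_d\sum_{k,l<L}(1+|k-l|)^{-d/2}\le C_dL.$$

The Cauchy–Schwarz inequality gives $E\operatorname{vol}(\Sigma\cap3\sqrt L\,B)\ge\kappa_dL$. The right-hand side of (6.4) is thus at least $\kappa_dL^{1-d/2}$. □

*Remark.* The loss established in (a) grows slowly, like $\sqrt{\ln N}$, but it excludes a constant that is independent of $A$. For the benchmark $\omega_T$ no separation of the singular values is needed, and the same proofs work with $N=n$.

## 7. Two tailored checks.

The obstacle in Theorem 6.3(a) is that a planar random walk returns near its earlier positions. If $b$ is known, we can make the points $Gx^{(k)}$ follow a plane-filling curve instead. We must also keep $|Gh|$ small for the unknown vector $h=x^\dagger-x^{(k)}$. This calls for a curve whose increments have a bounded Fourier transform.

The alternate paperfolding, or Rudin–Shapiro, curve [7, 16] has both properties. The second is the classical Rudin–Shapiro identity [17]. We prove both in the form needed.

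Identify $\mathbb R^2$ with $\mathbb C$, and let $\Delta$ be the triangle with vertices $0$, $1$ and $1+\mathrm i$. The similarities

$$\phi_0(z)=\tfrac{1+\mathrm i}2\,\bar z,\qquad\phi_1(z)=1-\tfrac{1-\mathrm i}2\,\bar z$$

map $\Delta$ onto its two halves. By the contraction principle, there is a unique continuous $Z:[0,1]\to\Delta$ with $Z(0)=0$, $Z(1)=1$ and

$$Z(s)=\phi_0(Z(2s))\ \ (s\le\tfrac12),\qquad Z(s)=\phi_1(Z(2-2s))\ \ (s\ge\tfrac12). \tag{7.1}$$

Put $a_{jk}=Z((k+1)2^{-j})-Z(k2^{-j})$ and $D_j(\theta)=\sum_{k=0}^{2^j-1}a_{jk}e^{\mathrm ik\theta}$.

LEMMA 7.1. *(a) For all $j$ and $\theta$, $|D_j(\theta)|^2\le2$.*

*(b) Let $\rho,R>0$. The set of $s\in[0,1]$ for which some $s'$ satisfies $|s'-s|>R^2$ and $|Z(s')-Z(s)|\le\rho$ has measure at most $10\rho/R$.*

*Proof.* (a) Put $\alpha=\overline{D_j(-\theta)}$, $\alpha'=\overline{D_j(\theta)}$ and $w=e^{\mathrm i(2^{j+1}-1)\theta}$. From (7.1),

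$$D_{j+1}(\theta)=\tfrac{1+\mathrm i}2(\alpha-\mathrm iw\alpha'),\qquad D_{j+1}(-\theta)=\tfrac{1+\mathrm i}2(\alpha'-\mathrm i\bar w\alpha).$$

Since $|\alpha'-\mathrm i\bar w\alpha|=|\alpha+\mathrm iw\alpha'|$, the parallelogram law shows that $|D_j(\theta)|^2+|D_j(-\theta)|^2$ does not depend on $j$. It equals $2$ for $j=0$.

(b) By (7.1), $Z$ maps the $2^j$ dyadic intervals of length $2^{-j}$ into distinct members of a tiling of $\Delta$ by $2^j$ copies scaled by $2^{-j/2}$. Letting $j\to\infty$, we see that $Z$ carries Lebesgue measure to the uniform distribution on $\Delta$.

We may assume $R<1$. Choose $j$ with $2^{-j}\le R^2<2^{1-j}$. The part of a tile within $\rho$ of its boundary has area at most $\rho$ times its perimeter. These parts make up a fraction at most

$$2(2+\sqrt2)\,2^{j/2}\rho\le10\rho/R$$

of $\Delta$. Suppose $Z(s)$ is outside them and $|Z(s')-Z(s)|\le\rho$. Then both points are interior to the same tile. So $s$ and $s'$ lie in the same dyadic interval, and $|s'-s|\le R^2$. □

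We now run along $Z$ with $\tau_k=\|x^{(k)}\|^2$ as time. If $\tau_n=0$, there is nothing to choose. Otherwise, scale the problem so that $\tau_n=1/2$. Draw $U$ uniformly from $[0,1/2]$ and define

$$Gv_i=\frac{Z(U+\tau_i)-Z(U+\tau_{i-1})}{\gamma_i}, \tag{7.2}$$

with $Gv_i=0$ if $\gamma_i=0$. Then $Gx^{(k)}=Z(U+\tau_k)-Z(U)$. Choose $\hat k$ to minimize $|Gx^{(k)}-c|$, and then $\hat\lambda$ to minimize $\|x_\lambda-x^{(\hat k)}\|$.

THEOREM 7.2. *For all $A$, $b$, $x^\dagger$ and $t>0$, the two tailored checks (7.2) give, with probability at least $1-36t^{-2/3}$,*

$$\|x^{(\hat k)}-x^\dagger\|\le(1+t)(\omega_T+\eta),\qquad\|x_{\hat\lambda}-x^\dagger\|\le(5+4t)(\Omega+\eta).$$

*Proof.* We first show that

$$E|Gh|^2\le4\|h\|^2\qquad\text{for every }h\in\mathbb R^n. \tag{7.3}$$

Let $\varphi$ equal $v_i^Th/\gamma_i$ on each nonempty interval $[\tau_{i-1},\tau_i)$, and zero elsewhere. Then $\int\varphi^2\le\|h\|^2$. Put

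$$\Phi_j(u)=\sum_ka_{jk}\,\varphi(k2^{-j}-u).$$

Plancherel's theorem and Lemma 7.1(a) give $\int_{\mathbb R}|\Phi_j|^2\le2\|h\|^2$. The sum telescopes on each interval where $\varphi$ is constant, so $\Phi_j(U)\to Gh$ by continuity of $Z$. Since $U$ has density $2$, Fatou's lemma proves (7.3).

Let $k_*$ attain $\omega_T$, put $h=x^\dagger-x^{(k_*)}$, and let $r>\omega_T+\eta$. The choice of $\hat k$ gives

$$|Z(U+\tau_{\hat k})-Z(U+\tau_{k_*})|\le2|Gx^{(k_*)}-c|\le2|Gh|+2\eta.$$

By (7.3), the right-hand side has $L^2$ norm at most $4r$. It exceeds $\rho=rt^{1/3}$ with probability at most $16t^{-2/3}$.

The point $U+\tau_{k_*}$ lies in the set of Lemma 7.1(b), with $R=tr$, with probability at most $20t^{-2/3}$. Outside these two events,

$$\|x^{(\hat k)}-x^{(k_*)}\|^2=|\tau_{\hat k}-\tau_{k_*}|\le t^2r^2.$$

Letting $r$ decrease to $\omega_T+\eta$ gives the first bound. The second follows from (2.1) and $\|x_{\hat\lambda}-x^\dagger\|\le\omega+2\|x^{(\hat k)}-x^\dagger\|$. □

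## 8. Convergence without the noise level.

Let $X$ and $Y$ be real separable Hilbert spaces, and let $F:D\subset X\to Y$. We call $F$ *weakly closed* if $z_k\rightharpoonup z$ and $F(z_k)\rightharpoonup y$ imply $z\in D$ and $F(z)=y$.

Gaussian checks are defined as in §5, now with $W(z)=\sum_i\xi_i\langle z,e_i\rangle$ for an orthonormal basis $e_i$ and independent standard normal $\xi_i$. The series converges almost surely for each fixed $z$. Lemmas 5.2 and 5.3 hold for countable sets $T$, with the same proofs.

Call a rule $\hat x(b,G,c)$ *convergent* if, for every $x^\dagger\in D$ and $\varepsilon>0$,

$$\lim_{\delta\to0}\ \sup_{\|b-F(x^\dagger)\|\le\delta}P\big(\|\hat x(b,G,c)-x^\dagger\|>\varepsilon\text{ for some }c\text{ with }|c-Gx^\dagger|\le\delta\big)=0. \tag{8.1}$$

The rule is not told $\delta$. We read $P$ as outer probability, so the rule need not be measurable.

THEOREM 8.1. *(a) If $F$ is injective and weakly closed, there is a convergent rule with $d$ Gaussian checks for every $d\ge3$.*

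*(b) If $F=A:X\to Y$ is bounded, linear and injective, and its range is not closed, there is no convergent rule with $d\le2$ Gaussian checks.*

*Proof.* (a) *The rule.* Call $I=[j2^{-l},(j+1)2^{-l})$, with integers $j,l\ge0$, an interval of level $l$. Let $z_I$ minimize $\|F(z)-b\|$ over $\{z\in D:\|z\|^2\le\sup I\}$. These are Ivanov's quasi-solutions [12]. By weak closedness, $z_I$ exists whenever the constraint set is nonempty.

Among the intervals for which $z_I$ exists, define the *admissible* ones as follows.

- An interval of level $0$ is admissible if $\|z_I\|^2\ge\inf I-1$.
- An interval of level $l\ge1$ is admissible if its parent $I'$ is admissible and $\|z_I-z_{I'}\|\le5\cdot2^{-l/2}$.

Let $S$ be the set of all $z_I$ with $I$ admissible. It is countable and does not depend on $G$. Take a sequence in $S$ along which $|Gz-c|$ tends to its infimum, and let $\hat x$ be a weak cluster point of it. If there is none, put $\hat x=0$.

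*The set $S$ has a point near $x^\dagger$.* Fix an interval $I$ containing $\|x^\dagger\|^2$. Then $\|F(z_I)-F(x^\dagger)\|\le2\delta$. Along any sequence of data with $\delta\to0$, weak closedness and injectivity give $z_I\rightharpoonup x^\dagger$. Hence

$$\liminf\|z_I\|^2\ge\inf I,\qquad\limsup\|z_I-x^\dagger\|^2\le\sup I-\|x^\dagger\|^2\le|I|,$$

where $|I|$ is the length of $I$.

So for each $l$ there is $\delta_l>0$ with the following property. If $\delta\le\delta_l$, all such intervals of level at most $l$ satisfy $\|z_I\|^2\ge\inf I-1$ and $\|z_I-x^\dagger\|\le2|I|^{1/2}$. They are admissible, because $2+2\sqrt2<5$. Thus $S$ contains a point $p$ with $\|p-x^\dagger\|\le2\cdot2^{-l/2}$.

*The checks reject the distant points.* Consider an admissible interval of level $l$ and its admissible descendants. At level $l+i$ they contribute at most $2^i$ differences $z_I-z_{I'}$, each of norm at most $5\cdot2^{-(l+i)/2}$. The expected maximum of $|W|$ over these differences is at most

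$$5\cdot2^{-(l+i)/2}\sqrt{2\ln2^{i+1}}.$$

Summing over $i$ shows that the corresponding points form an $r$-cell with $r=C_12^{-l/2}$, where $C_1\ge2$ is absolute.

The points of $S$ with $I\subset[j,j+1)$ are therefore covered by fewer than $2^{l+1}$ $r$-cells, counting the points of lower level as singletons. All these points have norm at least $\sqrt{(j-1)_+}-C_1$. If one of them is at distance $R>\varepsilon$ from $x^\dagger$, it follows that $R\ge\kappa\sqrt{j+1}$, where $\kappa>0$ depends only on $\varepsilon$ and $\|x^\dagger\|$.

Take $l$ so large that $4r\le\varepsilon$, and let $\delta\le\min(\delta_l,r)$. By Lemma 5.3, outside an event of probability at most

$$\sum_{j\ge0}2^{l+1}\Big(\frac{30r}{\kappa\sqrt{j+1}}\Big)^d\le C(d,\kappa)\,2^{-l(d-2)/2}, \tag{8.2}$$

every $z\in S$ with $|G(z-x^\dagger)|\le|G(p-x^\dagger)|+3r$ is within $\varepsilon$ of $x^\dagger$.

For every allowed $c$, the minimizing sequence eventually satisfies this inequality. Outside the exceptional event it is therefore bounded, and its weak cluster points are within $\varepsilon$ of $x^\dagger$. Since (8.2) tends to zero as $l\to\infty$, (8.1) follows.

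(b) Suppose that a convergent rule exists, and take $\varepsilon=1/4$. Choose $\delta_0$ so that the supremum in (8.1) is at most $1/4$ for $x^\dagger=y_0=0$.

A centered Gaussian random walk in dimension $d\le2$ almost surely returns to every neighborhood of the origin [6]. So there is an $N$ such that, with probability at least $3/4$, the walk with $N(0,I/d)$ steps is within $\delta_0$ of the origin at some time $1\le k\le N$.

Since the range of $A$ is not closed, $A$ is not bounded below on any closed subspace of finite codimension. We may therefore make the following choices for $k=1,\dots,N$ in turn.

1. Choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ with $\|Av_k\|\le N^{-1}\min_{i<k}\delta_i$.
2. Put $y_k=y_{k-1}+v_k$, and choose $\delta_k$ so that the supremum in (8.1) is at most $1/(4N)$ for $x^\dagger=y_k$.

The single vector $b=Ay_N$ satisfies $\|b-Ay_k\|\le\delta_k$ for all $0\le k\le N$. The $N+1$ events in (8.1) have total probability at most $1/2$, and $Gy_k$ is the walk above. So there is a realization of $G$ for which none of these events occurs and $|Gy_k|\le\delta_0$ for some $k\ge1$.

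The value $c=Gy_k$ is then allowed both for $y_0$ and for $y_k$. The output $\hat x(b,G,c)$ must be within $1/4$ of both, which contradicts $\|y_k\|\ge1$. □

## 9. Conclusions.

When the noise is arbitrary, a fixed and very small number of extra measurements is enough to decide among the flat portions of the Tikhonov curve. Table 1 gives the least number of exact checks for which some method comes within a constant factor of each benchmark, for all $A$, $b$ and $x^\dagger$, with any prescribed probability less than one. The entries follow from (2.1), §4.2 and Theorems 5.4, 6.3 and 7.2.

TABLE 1. *Least number of checks.*

| Benchmark | Oblivious | Tailored |
|---|---|---|
| Optimal Tikhonov error $\omega$ | 3 | 2 or 3 |
| Optimal TSVD error $\omega_T$ | 3 | 2 |
| Optimal sum of errors $\Omega$ | 3 | 2 |

For Gaussian checks, three is also the exact number that removes Bakushinskii's veto, and it suffices for injective weakly closed nonlinear problems as well.

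I have not decided whether two tailored checks suffice for $\omega$. The constant obtained in Theorem 5.4 is large, and I have not tried to optimize it or to test the method numerically.
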